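\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
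\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Recovery from graph Laplacian eigenvalues]{Recovery of a manifold and its sampling density from the graph Laplacian eigenvalues of one growing sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Points are drawn independently from a positive $C^1$ density on a compact
smooth manifold. After each draw, only the eigenvalues of the unnormalized
graph Laplacian are recorded. The weights come from a fixed smooth
symmetric kernel with values in $[0,1]$, which equals $1$ exactly on the
diagonal and is nondegenerate there. We prove that one such record almost
surely determines the manifold, the sampling measure and the kernel,
although the spectrum of the limiting operator does not. For ambient
Gaussian weights of known bandwidth, this gives the embedding up to a rigid
motion. For geodesic weights with known profile and bandwidth, cut off
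below the injectivity radius, it gives the Riemannian metric. No genericity
assumption is made. For positive semidefinite kernels the recovery is
explicit: the spectra at sample sizes $n,\dots,n+q$, where $q\le n^{1/60}$,
yield with high probability all the weights among the last $q$ points, with
an error polynomially small in $q$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Joint recovery from eigenvalues alone}

This paper asks whether the geometry and the distribution of a data set
can be read from the eigenvalues of its graph Laplacians. Let
$X_1,X_2,\dots$ be independent points with law $\mu$ on a compact manifold
$M$. Join $X_i$ to $X_j$ with weight $K(X_i,X_j)$, for instance
$\exp(-\norm{X_i-X_j}^2/t)$ with $t$ fixed, and let $L_n$ be the
unnormalized Laplacian of the graph on the first $n$ points. The observer
sees the lists $\spec L_n$ as the sample grows. The points, the matrix
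entries and the eigenvectors are hidden, and the experiment is run once.

\citet{Pal} proved that, at a fixed bandwidth, the population graph Laplace
operator identifies both the metric and the density, and that its empirical
version estimates them consistently on compact parameter classes. There
the manifold is given, and the empirical operator must be available at
every point of it. Eigenvalues are much less information, and there is an
evident obstruction to using them: different manifolds can have unitarily
equivalent population operators (Example~\ref{ex:isospectral}).

We show that, for smooth kernels, sampling removes this obstruction. A
single realization of $(\spec L_n)_{n\ge n_0}$ determines $M$, $\mu$ and
$K$, for any $n_0$. For Gaussian weights, a short run of consecutive
spectra even locates the points added during the run, relative to one
another.

\subsection{Related work}

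Whether a spectrum determines a shape is the question of \citet{Kac}. For
closed manifolds the tori of \citet{Milnor} show that it does not. Spectra
of graph Laplacians are nevertheless used to compare data sets that have no
common coordinates \citep{Tsitsulin}.

The limiting spectra of kernel matrices were studied by \citet{KG},
\citet{MPZ} and \citet{Bordenave}, and \citet{LGLS} prove central limit
theorems for individual graph Laplacian eigenvalues. For the unnormalized
Laplacian at a fixed bandwidth, \citet{vLBB} showed that eigenvectors
converge when the limiting eigenvalues are simple and lie outside the range
of the degree function, and that spectral clustering can fail inside that
range. All but a vanishing fraction of the eigenvalues of $L_n/n$ approach
this range. These are the eigenvalues that we use.

A metric measure space is determined by the law of its random distance
matrix, by the reconstruction theorem of Gromov and Vershik \citep{Gromov}.
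Vershik asked whether the spectra of the nested principal minors of that
matrix suffice; see \citet{VVZ} and \citet{VP}. This is the closest earlier
question that we know. Ours differs in two respects: the matrices are
Laplacians, and we are given one realization of the spectra, with an
arbitrary initial segment removed, instead of their law. We know of no
earlier result that recovers a manifold from such data.

\subsection{Our method for spectral recovery}

The weight matrix of a smooth kernel is very close to a matrix of rank
$n^{o(1)}$. The eigenvalues of $L_n$ therefore follow the vertex degrees
closely enough to inherit their Poisson fluctuations. A new point $Y$
raises the degree of $X_j$ by $K(X_j,Y)$. We cut the real line into short
windows and test the resulting motion of the spectrum, in each window,
against a function of mean zero. This removes the average motion and leaves
a shot noise with amplitudes $K(X_j,Y)$. By Campbell's formula, the noises
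produced by two new points $Y$ and $Y'$ have total covariance close to
$nP(Y,Y')$, where
\begin{equation}\label{eq:P}
P(y,y'):=\int_M K(x,y)K(x,y')\,d\mu(x).
\end{equation}
The many windows play the role of independent repetitions of the
experiment. Thus one sample suffices.

Two difficulties have to be overcome. Every degree depends on the whole
sample, so we prove the noise estimate uniformly over possible degree
functions. Also, the limiting degree function may be constant or may have
very degenerate critical points, and near their values the average motion
can exceed the noise. We clip the statistic in each window, and we bound
the number of affected windows by the quantitative Sard theorem of
\citet{Yomdin}.

Correlations of eigenvalue velocities are a familiar statistic in the
physics of disordered systems \citep{SA}. The bound on the spectral shift
function behind Lemma~\ref{lem:perturb}(a) is the matrix case of a bound of
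\citet{CHN}. The last step of the identifiability proof adapts the usual
proof of the Gromov--Vershik theorem.

\subsection{Main theorems for spectral recovery}

An \emph{admissible model} $(M,\mu,K)$ consists of a compact smooth manifold
of dimension $d\ge1$, a probability measure with positive $C^1$ density, and
a smooth symmetric kernel $0\le K\le 1$ that equals $1$ exactly on the
diagonal and is nondegenerate there. Section~\ref{sec:prelims} gives the
precise definition, the intrinsic and extrinsic examples, and the formulas
for the estimators $\widehat P$ and $\widehat K$. Both estimators are
functions of $\spec L_n,\dots,\spec L_{n+q}$ only. They use no knowledge of
$M$, $d$, $\mu$ or $K$.

\begin{theorem}[\textbf{The eigenvalues of one growing sample identify the model}]
\label{thm:ident}
Every admissible model has a set of sample sequences of probability one,
called typical, with the following property. If typical sequences from two
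admissible models $(M,\mu,K)$ and $(M',\mu',K')$ satisfy
\[
\spec L_n=\spec L_n'\qquad\text{for all sufficiently large }n,
\]
then there is a diffeomorphism $\Psi:M'\to M$ with $\Psi_*\mu'=\mu$ and
$K(\Psi x,\Psi y)=K'(x,y)$ for all $x,y\in M'$.

If the models are intrinsic or extrinsic in the sense of
Definition~\ref{def:geometric}, with the same profile and bandwidth, then
$\Psi$ is a Riemannian isometry that preserves the sampling density. If
moreover both are extrinsic in $\RR^D$ and the profile is strictly
decreasing, then $\Psi$ is the restriction of a rigid motion.
\end{theorem}

\begin{theorem}[\textbf{Consecutive spectra recover diffusion distances}]
\label{thm:gram}
For every admissible model there is $n_0$ such that, for $n\ge n_0$ and
$1\le q\le n^{1/60}$, with probability at least $1-n^{-1/31}$,
\[
\max_{1\le a,b\le q}\bigl|\widehat P_{ab}-P(X_{n+a},X_{n+b})\bigr|\le n^{-1/61}.
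\]
This remains true if up to $n^{1/3}$ eigenvalues in each of the $q+1$
spectra are deleted or replaced by arbitrary numbers.
\end{theorem}

Here $P(y,y)+P(y',y')-2P(y,y')=\norm{K(\cdot,y)-K(\cdot,y')}_{L^2(\mu)}^2$ is
an unnormalized form of the squared diffusion distance of \citet{CL}. The
exponents do not depend on the dimension. By the last sentence of the
theorem, the low eigenvalues on which spectral methods usually rely can be
discarded.

\begin{theorem}[\textbf{Consistent recovery of weights and distances for positive semidefinite kernels}]
\label{thm:psd}
Let $(M,\mu,K)$ be admissible, with $K$ positive semidefinite. There is a
constant $C$, depending on the model, such that for all $n$ and
$1\le q\le n^{1/60}$, with probability at least $1-C/q$,
\[
\max_{1\le a,b\le q}\bigl|\widehat K_{ab}-K(X_{n+a},X_{n+b})\bigr|
\le Cq^{-1/(10d+20)}.
\]
If $M\subset\RR^D$ and $K(x,y)=\exp(-\norm{x-y}^2/t)$, then
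$-t\log\widehat K_{ab}$ estimates $\norm{X_{n+a}-X_{n+b}}^2$ with the same
bound. In that case, if $q=q_n\to\infty$, however slowly, these estimates
define finite metric measure spaces that converge in probability to
$(M,\norm{\cdot-\cdot},\mu)$ in the Gromov--Hausdorff--Prokhorov distance.
\end{theorem}

Section~\ref{sec:degrees} reduces statistics of the eigenvalues to
statistics of the degrees, with proofs in Appendix~\ref{app:degrees}.
Section~\ref{sec:noise} states the shot noise estimate, which is proved in
Appendix~\ref{app:noise}. Section~\ref{sec:ident} states the two further
steps needed for identifiability. Appendix~\ref{app:ident} proves them and
deduces Theorem~\ref{thm:ident}. Theorems~\ref{thm:gram} and \ref{thm:psd}
are proved in Appendix~\ref{app:recovery}.

\section{Preliminaries}\label{sec:prelims}

Throughout, smooth means $C^\infty$, and spectra are listed with
multiplicity.

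\begin{definition}[\textbf{Admissible model}]\label{def:model}
Let $M$ be a compact smooth manifold of dimension $d\ge1$, possibly
disconnected and possibly with boundary. Let $\mu$ be a probability measure
on $M$ with a positive $C^1$ density, and let $K$ be a smooth symmetric
function on $M\times M$. The triple $(M,\mu,K)$ is \emph{admissible} if
\begin{enumerate}
\item[(K1)] $K(x,x)=1$, and $0\le K(x,y)<1$ for $x\ne y$;
\item[(K2)] the form $g_K(v,v):=\partial^x_v\partial^y_vK(x,y)|_{y=x}$ is
positive definite on every $T_xM$.
\end{enumerate}
We write $K_y:=K(\cdot,y)$.
\end{definition}

\begin{definition}[\textbf{Intrinsic and extrinsic models}]\label{def:geometric}
Fix a bandwidth $t>0$ and a smooth profile $k$ on $[0,\infty)$ with
$k(0)=1$, $k'(0)<0$ and $0\le k<1$ on $(0,\infty)$. Let $\mu$ be as above.
In an \emph{extrinsic model}, $M$ is a compact smooth submanifold of $\RR^D$,
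possibly with boundary, $g$ is the induced metric, and
$K(x,y)=k(\norm{x-y}^2/t)$. In an \emph{intrinsic model}, $(M,g)$ is a closed
connected smooth Riemannian manifold, $K(x,y)=k(d_g(x,y)^2/t)$, and $k$ is
required to be constant on $[R^2/t,\infty)$ for some $R$ smaller than the
injectivity radius. Both kinds of model are admissible, with
\begin{equation}\label{eq:gK}
g_K=-\frac{2k'(0)}{t}\,g .
\end{equation}
\end{definition}

\begin{definition}[\textbf{Unnormalized graph Laplacian}]
For a sample sequence $(X_i)$ put
\[
F_m:=\sum_{i\le m}K_{X_i},\qquad
W_m:=\bigl(K(X_i,X_j)\bigr)_{i,j\le m},\qquad
\Delta_m:=\diag\bigl(F_m(X_j)\bigr)_{j\le m},\qquad
L_m:=\Delta_m-W_m .
\]
The population operator is
$\mathcal Lf(x):=\int_MK(x,y)(f(x)-f(y))\,d\mu(y)$.
\end{definition}

Up to a scalar factor, $L_m$ is the restriction to the sample of the
empirical operator in \citet{Pal}. The spectra of $L_m$ and $\Delta_m$ lie
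in $[0,m]$.

\begin{example}[\textbf{The population spectrum does not identify the model}]
\label{ex:isospectral}
Take the two non-isometric flat tori of \citet{Milnor}, with the uniform
measure and a profile that vanishes beyond a radius smaller than their
injectivity radii. Put $\kappa(z)=k(|z|^2/t)$ on $\RR^{16}$. The characters
diagonalize $\mathcal L$, with eigenvalues
$\widehat\kappa(0)-\widehat\kappa(\xi)$ for $\xi$ in the dual lattice. The
function $\widehat\kappa$ is radial, and the two dual lattices have equally
many vectors of each length. Hence the two operators are unitarily
equivalent.

For an extrinsic Gaussian example, let $A$ be the adjacency matrix of the
Shrikhande graph or of the $4\times4$ rook graph. These graphs are regular,
cospectral and non-isomorphic, with least eigenvalue $-2$. Let
$V\subset\RR^{16}$ have Gram matrix $I+A/3$. The Gaussian weight matrix of
$V$ is a fixed linear combination of $I$, $A$ and the all-ones matrix. The
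two disconnected manifolds $V\times S^1\subset\RR^{18}$, with uniform
measures, are therefore non-congruent and have unitarily equivalent
population operators.
\end{example}

\begin{definition}[\textbf{Window sums and clipping}]
For $\eta\ge1$ and $l\in\ZZ$, the $l$th \emph{window} is
$I_l:=[l\eta,(l+1)\eta)$. For $\psi\in C_c^\infty((0,1))$ and a real
symmetric matrix $H$, put
\[
S^\psi(H):=\bigl(\tr\psi(H/\eta-l)\bigr)_{l\in\ZZ}.
\]
Given $n$, let $B:=n^{3/10}$ and $[z]:=\max\{-B,\min\{z,B\}\}$. Sequences are
clipped coordinatewise. Their Euclidean inner product and norm are
$\langle\cdot,\cdot\rangle$ and $\norm{\cdot}_2$.
\end{definition}

\begin{definition}[\textbf{Spectral estimators}]\label{def:estimators}
Fix a real $\varphi\in C_c^\infty((\frac13,\frac23))$ with
$\int(\varphi')^2=1$, and take $\eta=n^{1/30}$. For $1\le a,b\le q$ define
\[
V_a:=\eta\bigl(S^\varphi(L_{n+a})-S^\varphi(L_{n+a-1})\bigr),\qquad
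\widehat P_{ab}:=\frac1n\bigl\langle[V_a],[V_b]\bigr\rangle .
\]
The matrix $\widehat P$ is positive semidefinite. With $\rho:=q^{-1/10}$, put
\[
\widehat K:=\frac1q\,\widehat P\,\bigl(\widehat P/q+\rho\bigr)^{-3/2}\,\widehat P .
\]
This is a regularized square root of $q\widehat P$.
\end{definition}

We use the following conventions. Constants $c,C>0$ may depend on the model
and on fixed test functions and parameters, but never on $n$, $q$, $\eta$ or
the sample. We write $a\preceq b$ if $a\le C_\varepsilon n^\varepsilon b$ for
every $\varepsilon>0$. Gradients and volume refer to $g_K$, and $\dist$ is
the Euclidean distance in some fixed smooth embedding of $M$. A
$\dist$-ball of radius $r\le1$ has $\mu$-measure between $cr^d$ and $Cr^d$.

Fix finitely many smooth charts defined on $[0,1]^d$ whose images have
relative interiors covering $M$. Subdividing the cubes partitions $M$ into
at most $CJ^d$ Borel cells, each inside a coordinate cube of side $1/J$.
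For every integer $s\ge1$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|f-\text{(Taylor polynomial of $f$ of degree $s-1$)}|\le C_s\norm{f}_{C^s}J^{-s}
\quad\text{on each cell.}
\end{equation}

\section{Comparison of eigenvalues with degrees}\label{sec:degrees}

The statements of this section are deterministic. Write
$\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

\begin{lemma}[\textbf{Window sums under a perturbation}]\label{lem:perturb}
Let $H,H',E$ be real symmetric matrices of the same size with
$\norm{E}\le1$. Let $\psi\in C_c^\infty((0,1))$ and $\eta\ge1$, and put
$\partial_ES^\psi(H):=\eta(S^\psi(H+E)-S^\psi(H))$. With $C$ depending only
on $\psi$,
\begin{enumerate}
\item[(a)] $\norm{S^\psi(H)-S^\psi(H')}_2\le C\eta^{-1/2}\sum_j\sigma_j(H-H')^{1/2}$;
\item[(b)] $\norm{\partial_ES^\psi(H)-\partial_ES^\psi(H')}_\infty
\le C\sum_j\min\{1,\sigma_j(H-H')\}$.
\end{enumerate}
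\end{lemma}

For $w:M\times\RR\to\RR$ and $F:M\to\RR$, define the sequences
\[
U^F(w):=\Bigl(\sum_{j\le n}w\bigl(X_j,F(X_j)/\eta-l\bigr)\Bigr)_{l\in\ZZ},
\qquad U(w):=U^{F_n}(w).
\]
We denote the new points by $Y_a:=X_{n+a}$, and we put
\[
f_a:=K_{Y_1}+\dots+K_{Y_a},\qquad f_0:=0,\qquad
w_a^\psi(x,u):=\psi\bigl(u+f_a(x)/\eta\bigr).
\]

\begin{proposition}[\textbf{Eigenvalues and their velocities follow the degrees}]
\label{prop:degrees}
Let $\psi\in C_c^\infty((\frac13,\frac23))$, $1\le\eta\le n^{1/30}$ and
$0\le a\le\eta/4$. For every position of the sample points,
\begin{equation}\label{eq:position}
\bigl\|S^\psi(L_{n+a})-U(w^\psi_a)\bigr\|_2\le C(n/\eta)^{1/2},
\end{equation}
and, if $a\ge1$,
\begin{equation}\label{eq:velocity}
\bigl\|\eta\bigl(S^\psi(L_{n+a})-S^\psi(L_{n+a-1})\bigr)
-U\bigl(\eta(w^\psi_a-w^\psi_{a-1})\bigr)\bigr\|_2\preceq(n/\eta)^{1/2}.
\end{equation}
\end{proposition}

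\section{Shot noise of the degrees}\label{sec:noise}

In this section $1\le\eta\le n^{1/30}$. Let $\cF_n$ be the set of smooth
$F:M\to[0,n]$ such that $\norm{F}_{C^s}\le n\sup_y\norm{K_y}_{C^s}$ for all
$s$. It always contains $F_n$. For $F\in\cF_n$ put $m_l(F):=\mu\{F\in I_l\}$,
and let
\[
\cF_n^*:=\Bigl\{F\in\cF_n:\ \sum_lm_l(F)^2\le n^{-13/30}\Bigr\}.
\]
Even when the population degree is constant, sampling spreads the degrees
over many windows.

\begin{lemma}[\textbf{The degrees occupy many windows}]\label{lem:spread}
For $n\ge2$, we have $\PP(F_n\notin\cF_n^*)\le Cn^{-1/30}\log n$.
\end{lemma}

The next lemma controls the average motion. It assumes nothing about the
critical points of $F$.

\begin{lemma}[\textbf{Cancellation of the means}]\label{lem:means}
Fix $A>0$. Let $F\in\cF_n^*$, and let $h\in C^1(M\times[0,1])$ satisfy
$\norm{h}_{C^1}\le A$ and $\int_0^1h(x,u)\,du=0$ for all $x$. Put
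\[
e_l(h):=\int_{\{F\in I_l\}}h\bigl(x,F(x)/\eta-l\bigr)\,d\mu(x).
\]
Then, uniformly in $F$ and $h$,
\begin{equation}\label{eq:means}
\sum_l|e_l(h)|\preceq n^{-1/30},\qquad
\sum_l\min\{2B,n|e_l(h)|\}^2\preceq n^{29/30}.
\end{equation}
\end{lemma}

Let $\cW_A$ be the set of $w\in C^1(M\times\RR)$ that are supported in
$M\times[0,1]$, have $\norm{w}_{C^1}\le A$, and satisfy $\int w(x,u)\,du=0$
for all $x$.

\begin{proposition}[\textbf{One sample reveals the covariance of the noise}]
\label{prop:noise}
Fix $A>0$ and $0<\varepsilon<10^{-3}$. Let $n\ge2$, and let $\cV\subset\cW_A$
be a nonrandom set with at most $n$ elements. With probability at least
$1-Cn^{-1/30}\log n$, all $w,\tilde w\in\cV$ satisfy
\begin{equation}\label{eq:noise}
\Bigl|\frac1n\bigl\langle[U(w)],[U(\tilde w)]\bigr\rangle
-\int_M\int_0^1w\tilde w\,du\,d\mu\Bigr|\le Cn^{-1/60+2\varepsilon}.
\end{equation}
The constant depends only on the model, $A$ and $\varepsilon$.
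\end{proposition}

\section{Identifiability from one sample sequence}\label{sec:ident}

The kernel $P$ represents the square of the integral operator with kernel
$K$. When $K$ is indefinite, we cannot recover it by taking the positive
square root. We use instead the displacement of the spectrum caused by a
long block of new points.

Fix a countable $C^1$-dense subset of $C_c^\infty((\frac13,\frac23))$, and let
$\cD$ consist of the derivatives of its elements. For $\psi,\chi\in\cD$ put
$c_{\psi\chi}(z):=\int\psi(u)\chi(u+z)\,du$.

\begin{definition}[\textbf{Typical sample sequence}]
A sequence $(X_i)$ is \emph{typical} if the following hold as $n\to\infty$
through the powers of $2$.
\begin{enumerate}
\item[(T1)] For every $q$, every point of $M^q$ is a limit point of
$(X_{n+1},\dots,X_{n+q})$.
\item[(T2)] For all $\psi,\chi\in\cD$ there is $C$ such that, for all integers
$\eta\ge1$ and $0\le a<b\le\eta/4$,
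\[
\limsup_n\Bigl|\frac1n\bigl\langle[S^\psi(L_{n+a})],[S^\chi(L_{n+b})]\bigr\rangle
-\int_Mc_{\psi\chi}\Bigl(\frac1\eta\sum_{a<i\le b}K_{X_{n+i}}\Bigr)d\mu\Bigr|
\le C\eta^{-1/2}.
\]
\end{enumerate}
\end{definition}

\begin{lemma}[\textbf{Almost every sequence is typical}]\label{lem:typical}
In an admissible model, an i.i.d.\ sequence with law $\mu$ is almost surely
typical.
\end{lemma}

For a second model and a probability measure $\nu$ on $M'$, write
$K'\nu:=\int K'_y\,d\nu(y)$. The map $\nu\mapsto K'\nu$ is continuous from the
weak topology to the uniform topology. Its image $\cC'\subset C(M')$ is
therefore compact.

\begin{proposition}[\textbf{Laws of consecutive sums determine the model}]
\label{prop:words}
Let $(M,\mu,K)$ and $(M',\mu',K')$ be admissible. Suppose that for every finite
sequence $y_1,\dots,y_r\in M$ there are $h_1,\dots,h_r\in\cC'$ with
\begin{equation}\label{eq:words}
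\Law_\mu(K_{y_a}+\dots+K_{y_b})=\Law_{\mu'}(h_a+\dots+h_b)
\qquad(1\le a\le b\le r).
\end{equation}
Then there is a diffeomorphism $\Psi:M'\to M$ with $\Psi_*\mu'=\mu$ and
$K(\Psi x,\Psi y)=K'(x,y)$.
\end{proposition}

\begin{remark}
Our results concern a fixed bandwidth and the unnormalized Laplacian. They
require $K$ to be smooth on all of $M\times M$. This excludes some kernels
allowed by \citet{Pal}, notably the untruncated geodesic Gaussian, which is
singular on the cut locus. We do not know whether one spectrum $\spec L_n$
alone allows consistent recovery as $n\to\infty$. The exponents have not
been optimized.
\end{remark}

\appendix

\section{Proofs of the comparison with degrees}\label{app:degrees}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
(a) Let $\xi(z)$ be the number of eigenvalues of $H$ in $(-\infty,z]$ minus the
same number for $H'$. If $H-H'$ has rank one, interlacing shows that $\xi$
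has constant sign and $|\xi|\le1$. Hence
$\int\xi^2=|\tr(H-H')|=\sigma_1(H-H')$. In general, pass from $H'$ to $H$ by
adding the terms of the spectral decomposition of $H-H'$ one at a time. The
triangle inequality gives $\norm{\xi}_{L^2}\le\sum_j\sigma_j(H-H')^{1/2}$.
Integration by parts and Cauchy--Schwarz give
\[
|S^\psi(H)_l-S^\psi(H')_l|
=\frac1\eta\Bigl|\int_{I_l}\psi'(z/\eta-l)\,\xi(z)\,dz\Bigr|
\le C\eta^{-1/2}\norm{\xi}_{L^2(I_l)} .
\]
Square and sum over $l$.

(b) The $l$th coordinate of $\partial_ES^\psi(H)$ equals
$\int_0^1\tr\bigl(E\,\psi'((H+\theta E)/\eta-l)\bigr)d\theta$. It is thus enough
to bound the trace norm $\norm{\psi'(H_1)-\psi'(H_2)}_{\tr}$ for symmetric
matrices with $H_1-H_2=(H-H')/\eta$. The Cayley transforms
$Q_j=(H_j-i)(H_j+i)^{-1}$ are unitary, and
\[
Q_1-Q_2=2i\,(H_1+i)^{-1}(H_1-H_2)(H_2+i)^{-1}.
\]
Therefore $\sigma_j(Q_1-Q_2)\le2\min\{1,\sigma_j(H-H')\}$. Since $\psi'$ is
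smooth with compact support, $\psi'(z)=\gamma((z-i)/(z+i))$ for a smooth
function $\gamma$ on the unit circle. Telescoping gives
$\norm{Q_1^r-Q_2^r}_{\tr}\le|r|\norm{Q_1-Q_2}_{\tr}$ for $r\in\ZZ$. Hence
\[
\norm{\psi'(H_1)-\psi'(H_2)}_{\tr}
\le\sum_r|r|\,|\widehat\gamma(r)|\,\norm{Q_1-Q_2}_{\tr}
\le C\sum_j\min\{1,\sigma_j(H-H')\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degrees}]
Apply \eqref{eq:taylor} to $K$ in its first variable. This approximates $W_m$
entrywise, within $C_sJ^{-s}$, by a matrix of rank at most $C_sJ^d$. The error
in operator norm is at most $C_smJ^{-s}$. As $s$ and $J$ are arbitrary, we get
$\sigma_j(W_m)\le C_smj^{-s}$ for every $s$. For $m\le2n$ it follows that
\begin{equation}\label{eq:singular}
\sum_j\sigma_j(W_m)^{1/2}\le Cn^{1/2},\qquad
\sum_j\min\{1,\sigma_j(W_m)\}\preceq1 .
\end{equation}

By Lemma~\ref{lem:perturb}(a),
$\norm{S^\psi(L_{n+a})-S^\psi(\Delta_{n+a})}_2\le C(n/\eta)^{1/2}$. Since
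$F_{n+a}=F_n+f_a$, the first $n$ diagonal entries of $\Delta_{n+a}$ contribute
exactly $U(w_a^\psi)$ to $S^\psi(\Delta_{n+a})$. The others contribute a
sequence of norm at most $Ca\le C(n/\eta)^{1/2}$. This proves
\eqref{eq:position}.

For \eqref{eq:velocity}, put $m=n+a-1$, $v=(K(X_j,Y_a))_{j\le m}$ and
$E=\diag(v)$. Then
\[
L_{m+1}=\begin{pmatrix}L_m+E&-v\\-v^{T}&\sum_jv_j\end{pmatrix}.
\]
The off-diagonal blocks form a matrix of rank at most two and norm
$|v|\le\sqrt m$. Remove them using Lemma~\ref{lem:perturb}(a), and then remove
the last diagonal entry. This gives
\[
\eta\bigl\|S^\psi(L_{m+1})-S^\psi(L_m+E)\bigr\|_2
\le C\eta^{1/2}n^{1/4}+C\eta\le C(n/\eta)^{1/2}.
\]
Next, Lemma~\ref{lem:perturb}(b) and \eqref{eq:singular} show that each
coordinate of $\partial_ES^\psi(L_m)-\partial_ES^\psi(\Delta_m)$ is $\preceq1$ in
absolute value. The four matrices involved have spectra in $[0,m+1]$, so at
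most $Cn/\eta$ coordinates are nonzero. The Euclidean norm of the difference
is thus $\preceq(n/\eta)^{1/2}$.

Finally, the first $n$ diagonal entries contribute exactly
$U(\eta(w_a^\psi-w_{a-1}^\psi))$ to $\partial_ES^\psi(\Delta_m)$. Each of the
other $a-1$ entries contributes to at most two coordinates, by at most
$\norm{\psi'}_\infty$. Adding the three errors proves \eqref{eq:velocity}.
\end{proof}

\section{Proofs of the shot noise estimates}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Consider the $C^1$ map $x\mapsto K_x-\int K_x\,d\mu$ from $M$ to $L^2(\mu)$. It
is injective, because for $x\ne y$ the function $K_x-K_y$ is positive at $x$
and negative at $y$. It is an immersion, because by (K2) the function
$\partial_v^xK(x,\cdot)$ is not constant when $v\ne0$. By compactness the map
is bi-Lipschitz.

For fixed $x\ne y$, the i.i.d.\ variables $K(x,X_i)-K(y,X_i)$ therefore have
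standard deviation at least $c\dist(x,y)$. They are bounded in absolute value
by $C\dist(x,y)$. The Berry--Esseen theorem gives
\[
\PP\bigl(|F_n(x)-F_n(y)|\le\eta\bigr)
\le\min\Bigl\{1,\frac{C\eta}{\sqrt n\,\dist(x,y)}\Bigr\}+\frac C{\sqrt n}.
\]
Now $\sum_lm_l(F_n)^2\le(\mu\otimes\mu)\{|F_n(x)-F_n(y)|\le\eta\}$, and a ball of
radius $r$ has measure at most $Cr$. Integrating in $x$ and $y$, we find
\[
\mathbb E\sum_lm_l(F_n)^2\le C\eta n^{-1/2}\log n\le Cn^{-14/30}\log n .
\]
Markov's inequality completes the proof.
\end{proof}

We use the following case of the quantitative Sard theorem of
\citet{Yomdin}; see also \citet{Burguet}. \emph{Let $f:[0,1]^d\to\RR$ satisfy
$\norm{f}_{C^s}\le R$ with $s\ge2$, and let $0<\delta\le R$. Then
$f(\{|\nabla f|\le\delta\})$ can be covered by $C(d,s)(R/\delta)^{d/s}$ intervals
of length $\delta$.}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
Put $\Lambda:=n^{11/30}$. Let $\cB$ be the set of $l$ for which the closure
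$\overline{I_l}$ meets $F(\{|\nabla F|\le\Lambda\})$. Apply Yomdin's theorem in
each chart, with $\delta=C\Lambda$, $R=C_sn$ and $s$ arbitrarily large. An
interval of length $C\Lambda$ meets $O(\Lambda)$ closed windows, so
\begin{equation}\label{eq:bad}
\#\cB\preceq\Lambda .
\end{equation}

\paragraph{Step 1: an integral bound for the Hessian.}
We claim that
\begin{equation}\label{eq:hessian}
\int_M\frac{|\nabla^2F|}{\Lambda^2+|\nabla F|^2}\,d\mathrm{vol}\preceq\frac1\Lambda .
\end{equation}
In a chart, $|\nabla^2F|\le C\sum_{i,j}|\partial_j\partial_iF|+C|\nabla F|$, and the
last term contributes at most $C/\Lambda$. Let $f$ be the restriction of
$\partial_iF$ to a line in the $j$th coordinate direction. By Fubini's theorem
it suffices to show that $\int_0^1|f'|/(\Lambda^2+f^2)\preceq1/\Lambda$,
uniformly over such lines.

Cut $[0,1]$ into $J=\lceil n^{1/s}\rceil$ equal intervals. On each of them the
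Taylor polynomial $Q$ of $f$ of degree $s$ satisfies
$|f-Q|+|f'-Q'|\le C_snJ^{-s}\le C_s$. Since $\Lambda\ge1$, we have there
\[
\frac{|f'|}{\Lambda^2+f^2}\le C_s\frac{|Q'|+1}{\Lambda^2+Q^2}.
\]
The polynomial $Q$ has at most $s$ intervals of monotonicity. On each, the
integral of $|Q'|/(\Lambda^2+Q^2)$ is at most $\pi/\Lambda$. The total is at most
$C_sJ/\Lambda$, which proves \eqref{eq:hessian}.

\paragraph{Step 2: integration by parts outside $\cB$.}
Put $H(x,u):=\int_0^uh(x,z)\,dz$ for $u\in[0,1]$, and $H:=0$ for other $u$.
Because $h$ has mean zero in $u$, the function $H$ is Lipschitz. Fix
$l\notin\cB$. Then $H_l(x):=H(x,F(x)/\eta-l)$ is Lipschitz and vanishes outside
$\{F\in I_l\}$. On a neighbourhood of $\{F\in\overline{I_l}\}$ we have
$|\nabla F|>\Lambda$. There the vector field $\Xi:=\nabla F/|\nabla F|^2$ is smooth,
with
\[
|\Xi|\le\frac1\Lambda,\qquad
|\dv\Xi|\le\frac{C|\nabla^2F|}{\Lambda^2+|\nabla F|^2}.
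\]
The level sets of $F$ at the endpoints of $I_l$ have measure zero. Almost
everywhere on $\{F\in I_l\}$, the chain rule gives
\[
h(x,F/\eta-l)=\eta\,\Xi\cdot\nabla H_l-\eta\,\Xi\cdot(\nabla_xH)(x,F/\eta-l).
\]
Integrate against $\mu$, and apply the divergence theorem to the first term.
Since $\mu$ has a $C^1$ density,
\[
|e_l(h)|\le C\eta\int_{\{F\in I_l\}}\bigl(|\Xi|+|\dv\Xi|\bigr)d\mathrm{vol}
+C\eta\int_{\partial M\cap\{F\in I_l\}}|\Xi|\,d\mathrm{vol}_{\partial M}.
\]
The sets $\{F\in I_l\}$ are disjoint, so \eqref{eq:hessian} yields
\begin{equation}\label{eq:good}
\sum_{l\notin\cB}|e_l(h)|\preceq\frac\eta\Lambda\le n^{-1/3}.
\end{equation}

\paragraph{Step 3: conclusion.}
We have $|e_l(h)|\le Am_l(F)$. By Cauchy--Schwarz, \eqref{eq:bad} and
$F\in\cF_n^*$,
\[
\sum_{l\in\cB}|e_l(h)|\preceq\bigl(n^{11/30}n^{-13/30}\bigr)^{1/2}=n^{-1/30}.
\]
With \eqref{eq:good}, this gives the first bound in \eqref{eq:means}. The second
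sum in \eqref{eq:means} is at most
\[
4B^2\,\#\cB+2Bn\sum_{l\notin\cB}|e_l(h)|
\preceq n^{18/30+11/30}+n^{9/30+1-10/30}=2n^{29/30}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
We first prove \eqref{eq:noise} with $U^F$ in place of $U$, for a nonrandom
$F\in\cF_n^*$. The probability of failure will be small enough for a union
bound over $F$.

\paragraph{Step 1: a Poisson sample and a fixed $F$.}
Replace $X_1,\dots,X_n$ by a Poisson process of intensity $n\mu$, and put
$Z_l(w):=U^F(w)_l-ne_l(w)$. Only the indices $0\le l\le n$ matter. These
variables are centred, and they depend only on the points in $\{F\in I_l\}$.
Different windows are therefore independent. By Campbell's formula,
\[
\mathbb E\,Z_l(w)Z_l(\tilde w)=n\int_M(w\tilde w)(x,F(x)/\eta-l)\,d\mu(x).
\]
Apply the first bound in \eqref{eq:means} to
$h(x,u)=(w\tilde w)(x,u)-\int_0^1(w\tilde w)(x,z)\,dz$. We obtain
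\begin{equation}\label{eq:campbell}
\Bigl|\frac1n\mathbb E\langle Z(w),Z(\tilde w)\rangle
-\int_M\int_0^1w\tilde w\,du\,d\mu\Bigr|\preceq n^{-1/30}.
\end{equation}

Let $b_l:=n^\varepsilon(1+nm_l(F))^{1/2}$. Bernstein's inequality for Poisson
sums gives
\[
\PP(|Z_l(w)|>b_l)\le
2\exp\Bigl(-\frac{b_l^2}{2A^2nm_l(F)+2Ab_l/3}\Bigr)\le2e^{-cn^\varepsilon}.
\]
Also, since $F\in\cF_n^*$,
\begin{equation}\label{eq:b4}
\sum_{l=0}^nb_l^4\le Cn^{47/30+4\varepsilon}.
\end{equation}
Truncate the product $Z_l(w)Z_l(\tilde w)$ by setting it to zero when either
factor exceeds $b_l$ in absolute value. As $\mathbb EZ_l(w)^4\le Cn^2$, this
changes its mean by at most $Cne^{-cn^\varepsilon}$. The truncated products are
independent and bounded by $b_l^2$. By Hoeffding's inequality, their sum is
within $n^\varepsilon(\sum b_l^4)^{1/2}$ of its mean, except with probability
$2e^{-n^{2\varepsilon}/2}$.

Thus, outside an event of probability $Cn^3e^{-cn^\varepsilon}$, we have for all
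$l$ and all $w,\tilde w\in\cV$
\begin{equation}\label{eq:conc}
|Z_l(w)|\le b_l,\qquad
\frac1n\bigl|\langle Z(w),Z(\tilde w)\rangle-\mathbb E\langle Z(w),Z(\tilde w)\rangle\bigr|
\le Cn^{-13/60+3\varepsilon}.
\end{equation}
In particular $\norm{Z(w)}_2\le C\sqrt n$.

\paragraph{Step 2: clipping.}
Clipping is $1$-Lipschitz and takes values in $[-B,B]$, and
$|[z]-z|\le z^2/B$. Hence
\[
\bigl|[U^F(w)_l]-Z_l(w)\bigr|\le\min\{2B,n|e_l(w)|\}+Z_l(w)^2/B .
\]
When \eqref{eq:conc} holds, \eqref{eq:means}, \eqref{eq:b4} and $B^2=n^{18/30}$ give
\[
\norm{[U^F(w)]-Z(w)}_2^2\le Cn^{29/30+4\varepsilon}.
\]
Together with \eqref{eq:campbell}, \eqref{eq:conc} and Cauchy--Schwarz, this
proves \eqref{eq:noise} for $U^F$.

The Poisson process has exactly $n$ points with probability at least
$c/\sqrt n$, and conditionally on this event it is an i.i.d.\ sample. For the
original sample and a fixed $F\in\cF_n^*$, the estimate therefore fails with
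probability at most $Cn^4e^{-cn^\varepsilon}$.

\paragraph{Step 3: uniformity in $F$.}
Use \eqref{eq:taylor} with $J=\lceil C_sn^{4/s}\rceil$, and round the Taylor
coefficients to multiples of $c_sn^{-3}$. This divides $\cF_n$ into at most
$\exp(C_sJ^d\log n)$ classes of uniform diameter at most $n^{-3}$. For large $s$
their number is at most $\exp(Cn^{\varepsilon/2})$. Choose one element of
$\cF_n^*$ from each class that meets $\cF_n^*$. With probability at least
$1-Ce^{-cn^\varepsilon}$, the estimate holds for all the chosen functions.

Changing $F$ by $n^{-3}$ changes each coordinate of $U^F(w)$ by at most
$An^{-2}$. It thus changes the left side of \eqref{eq:noise} by at most
$CBn^{-2}$. So the estimate holds simultaneously for all $F\in\cF_n^*$. By
Lemma~\ref{lem:spread}, the random function $F_n$ belongs to this set with the
required probability.
\end{proof}

\section{Proofs of identifiability}\label{app:ident}

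\begin{proof}[Proof of Lemma~\ref{lem:typical}]
For fixed $q$ and large dyadic $n$, the blocks $(X_{n+1},\dots,X_{n+q})$ are
independent and their law has full support. The second Borel--Cantelli lemma,
applied to a countable base of $M^q$, gives (T1).

For (T2), fix $\psi,\chi,\eta,a,b$. Since $0\le f_a\le f_b\le\eta/4$ and $\psi,\chi$
have mean zero, the functions $w_a^\psi$ and $w_b^\chi$ lie in $\cW_A$ for a
nonrandom $A$. They depend only on the new points. Condition on those points,
and apply Proposition~\ref{prop:noise}. The probabilities of failure are
summable over dyadic $n$. Almost surely, therefore,
\[
\frac1n\bigl\langle[U(w_a^\psi)],[U(w_b^\chi)]\bigr\rangle
-\int_Mc_{\psi\chi}\Bigl(\frac{f_b-f_a}\eta\Bigr)d\mu\longrightarrow0,
\]
while $n^{-1/2}\|[U(w_a^\psi)]\|_2\to\norm{\psi}_{L^2}$ and
$n^{-1/2}\|[U(w_b^\chi)]\|_2\to\norm{\chi}_{L^2}$. Clipping is $1$-Lipschitz, so
\eqref{eq:position} and Cauchy--Schwarz give the bound in (T2), with a constant
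independent of $\eta,a,b$. There are only countably many choices of
$\psi,\chi,\eta,a,b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:words}]
Let $(x_i)$ be a dense sequence of distinct points of $M$. Choose an infinite
word $y_1,y_2,\dots$ in the letters $x_i$ that contains every finite word as a
consecutive block. Apply the hypothesis to its initial segments. By
compactness of $\cC'$ and a diagonal argument, there are $h_1,h_2,\dots\in\cC'$
satisfying \eqref{eq:words} for all $a\le b$.

\paragraph{Step 1: equality of joint laws.}
Let $Q(a,b)$ be the common second moment of the two laws in \eqref{eq:words},
with $Q(a+1,a):=0$. For $a<b$, the number
\[
Q(a,b)-Q(a+1,b)-Q(a,b-1)+Q(a+1,b-1)
\]
equals both $2\int K_{y_a}K_{y_b}\,d\mu$ and $2\int h_ah_b\,d\mu'$. Hence
$\norm{h_a-h_b}_{L^2(\mu')}=\norm{K_{y_a}-K_{y_b}}_{L^2(\mu)}$. In particular, all
occurrences of the letter $x_i$ correspond to one function $h^{(i)}\in\cC'$.

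Every finite word occurs, so $\sum_in_iK_{x_i}$ and $\sum_in_ih^{(i)}$ have the
same law for all finitely supported sequences of nonnegative integers $n_i$.
Their moments are polynomials in the $n_i$. Comparing coefficients shows that
all mixed moments agree. Thus the continuous maps
\[
\Phi:=(K_{x_i})_i:M\to[0,1]^{\mathbb N},\qquad
\Phi':=(h^{(i)})_i:M'\to[0,1]^{\mathbb N}
\]
satisfy $\Phi_*\mu=\Phi'_*\mu'$. Taking supports gives $\Phi(M)=\Phi'(M')$.

\paragraph{Step 2: construction of $\Psi$.}
Since $K_{x_i}$ takes the value $1$, so does $h^{(i)}$, say at $x_i'$. Write
$h^{(i)}=K'\nu$. By (K1), $\nu$ is the point mass at $x_i'$, so
$h^{(i)}=K'_{x_i'}$.

The map $\Phi$ is injective, by density of $(x_i)$ and (K1). Hence
$\Psi:=\Phi^{-1}\circ\Phi'$ is a continuous surjection with $\Psi_*\mu'=\mu$ and
\begin{equation}\label{eq:landmarks}
K(\Psi x,x_i)=K'(x,x_i')\qquad(x\in M',\ i\ge1).
\end{equation}
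Given $z\in M$, choose indices $i_j$ with $x_{i_j}\to z$. If $\Psi y=z$, then
\eqref{eq:landmarks} gives $K'(y,x'_{i_j})\to1$. By (K1) and compactness,
$x'_{i_j}\to y$. Thus $y$ is determined by $z$, and $\Psi$ is a homeomorphism.
Passing to the limit in \eqref{eq:landmarks} gives $K(\Psi x,\Psi y)=K'(x,y)$.

\paragraph{Step 3: smoothness.}
By (K2), no nonzero tangent vector annihilates all the functions $K_z$. Near
any point of $M$, some $d$ of them therefore define a smooth embedding into
$\RR^d$. Their compositions with $\Psi$ are the smooth functions
$K'_{\Psi^{-1}z}$. So $\Psi$ is smooth, and the same argument applies to
$\Psi^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By Lemma~\ref{lem:typical}, typical sequences have probability one. Take two
typical sequences whose spectra eventually agree. We verify the hypothesis of
Proposition~\ref{prop:words}.

\paragraph{Step 1: matching long blocks.}
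Fix $y_1,\dots,y_r\in M$ and $N\ge1$, and put $\eta=4rN$. By (T1), along some
sequence of dyadic $n$ the block $(X_{n+1},\dots,X_{n+rN})$ converges to $N$
copies of $y_1$, followed by $N$ copies of $y_2$, and so on. Pass to a
subsequence along which the corresponding block in $M'$ also converges. Let
$\nu_a^N$ be the empirical measure of the $a$th group of $N$ points in that
limit.

The inner products in (T2) are the same for the two sequences when $n$ is
large. Use them with the indices $(a-1)N$ and $bN$. For all $a\le b$ and
$\psi,\chi\in\cD$ we get
\[
\Bigl|\int_Mc_{\psi\chi}\Bigl(\frac{K_{y_a}+\dots+K_{y_b}}{4r}\Bigr)d\mu
-\int_{M'}c_{\psi\chi}\Bigl(\frac{K'\nu_a^N+\dots+K'\nu_b^N}{4r}\Bigr)d\mu'\Bigr|
\le C_{\psi\chi}N^{-1/2}.
\]
Let $N\to\infty$ along a subsequence on which each $K'\nu_a^N$ converges to some
$h_a\in\cC'$. For fixed $a\le b$, let $\omega$ be the difference between the laws
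of $(K_{y_a}+\dots+K_{y_b})/(4r)$ and $(h_a+\dots+h_b)/(4r)$. It is a signed
measure on $[0,\frac14]$ that annihilates every $c_{\psi\chi}$.

\paragraph{Step 2: $\omega=0$.}
By density and integration by parts,
\[
\int\alpha(u)\int\beta''(u+z)\,d\omega(z)\,du=0
\qquad\text{for all }\alpha,\beta\in C_c^\infty((\tfrac13,\tfrac23)).
\]
So for each $u\in(\frac13,\frac23)$, the distribution $\omega''$ vanishes on
$(\frac13-u,\frac23-u)$. These intervals cover $(-\frac13,\frac13)$, where $\omega$
is therefore an affine function. It vanishes on $(-\frac13,0)$, and hence
$\omega=0$. This proves \eqref{eq:words}, and Proposition~\ref{prop:words}
provides $\Psi$.

\paragraph{Step 3: geometric consequences.}
Since $\Psi$ preserves the kernels, $\Psi^*g_K=g_{K'}$. For a common profile and
bandwidth, \eqref{eq:gK} gives $\Psi^*g=g'$. Then $\Psi$ preserves both the
Riemannian volume and the sampling measure, and hence the density. In the
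extrinsic case with $k$ strictly decreasing, $\Psi$ preserves Euclidean
distances. A distance-preserving bijection between subsets of $\RR^D$ extends
to a rigid motion.
\end{proof}

\section{Proofs of consistent recovery}\label{app:recovery}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Here $\eta=n^{1/30}$, so $q/\eta\le n^{-1/60}\le\frac14$ for large $n$. Put
$v_a:=\eta(w_a^\varphi-w_{a-1}^\varphi)$. Then
\[
v_a(x,u)=K_{Y_a}(x)\int_0^1
\varphi'\Bigl(u+\frac{f_{a-1}(x)+\theta K_{Y_a}(x)}\eta\Bigr)d\theta .
\]
Since $\norm{f_a}_{C^1}\le Cq$, these functions lie in $\cW_A$ for a nonrandom
$A$, and $v_a(x,u)=K_{Y_a}(x)\varphi'(u)+O(n^{-1/60})$ uniformly. The
normalization of $\varphi$ gives
\[
\int_M\int_0^1v_av_b\,du\,d\mu=P(Y_a,Y_b)+O(n^{-1/60}).
\]
Condition on $Y_1,\dots,Y_q$, and apply Proposition~\ref{prop:noise} to
$\cV=\{v_1,\dots,v_q\}$. With probability at least $1-Cn^{-1/30}\log n$,
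\[
\max_{a,b}\Bigl|\frac1n\bigl\langle[U(v_a)],[U(v_b)]\bigr\rangle-P(Y_a,Y_b)\Bigr|
\le Cn^{-1/60+2\varepsilon}.
\]
On this event $\norm{[U(v_a)]}_2\le C\sqrt n$. By \eqref{eq:velocity},
\[
\norm{[V_a]-[U(v_a)]}_2\le\norm{V_a-U(v_a)}_2\preceq n^{1/2-1/60}.
\]
Deleting or replacing $n^{1/3}$ eigenvalues in each spectrum changes at most
$4n^{1/3}$ coordinates of $V_a$. It thus changes $[V_a]$ by at most
$4Bn^{1/6}=4n^{1/2-1/30}$ in norm. In either case, Cauchy--Schwarz bounds the
error of $\widehat P_{ab}$ by $Cn^{-1/60+2\varepsilon}$. Take $\varepsilon=10^{-4}$
and $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:psd}]
By enlarging $C$, we may assume that $q$, and hence $n$, is large. Let
$\Gamma:=(K(Y_a,Y_b))_{a,b\le q}$. For a positive semidefinite matrix $G$ put
$\mathcal R(G):=q^{-1}G(G/q+\rho)^{-3/2}G$, so that
$\widehat K=\mathcal R(\widehat P)$.

\paragraph{Step 1: the statistical error.}
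The $(a,b)$ entry of $G_0:=\Gamma^2/q$ is $q^{-1}\sum_jK(Y_a,Y_j)K(Y_j,Y_b)$. Given
$Y_a$ and $Y_b$, the terms with $j\notin\{a,b\}$ are independent, lie in $[0,1]$
and have mean $P(Y_a,Y_b)$. Hoeffding's inequality and Theorem~\ref{thm:gram}
show that, with probability at least $1-C/q$,
\[
\max_{a,b}|\widehat P_{ab}-(G_0)_{ab}|\le2q^{-1/3}.
\]
We have $\mathcal R(G)_{ab}=\langle g_a,(G/q+\rho)^{-3/2}g_b\rangle$, where $g_a$ is
the $a$th column of $G/\sqrt q$. For $G=\widehat P$ and $G=G_0$, these columns have
norm at most $3$ and differ by at most $2q^{-1/3}$. The two matrices $G/q$ differ
by at most $2q^{-1/3}$ in Frobenius norm.

The function $(z+\rho)^{-3/2}$ has Lipschitz constant $\frac32\rho^{-5/2}$ on
$[0,\infty)$. It has the same constant on positive semidefinite matrices in
Frobenius norm, as one sees by expanding in the two eigenbases. Therefore
\begin{equation}\label{eq:variance}
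\max_{a,b}|\widehat K_{ab}-\mathcal R(G_0)_{ab}|
\le Cq^{-1/3}\rho^{-5/2}=Cq^{-1/12}.
\end{equation}

\paragraph{Step 2: the regularization error.}
For $\lambda>0$,
\[
0\le\lambda-\frac{\lambda^4}{(\lambda^2+\rho)^{3/2}}
\le\min\Bigl\{\lambda,\frac{3\rho}{2\lambda}\Bigr\}
\le\frac{3\lambda\sqrt\rho}{\lambda+\sqrt\rho}.
\]
Apply this to the positive semidefinite matrix $\Gamma/q$, and put
$\tau:=q\sqrt\rho$. As quadratic forms,
\[
0\le\Gamma-\mathcal R(G_0)\le3\tau\Gamma(\Gamma+\tau)^{-1}.
\]
Every entry of $\Gamma-\mathcal R(G_0)$ is thus bounded in absolute value by the
largest diagonal entry on the right. Let $\mathbf e_a$ be the $a$th coordinate
vector. Diagonalizing $\Gamma$ shows that
\[
\bigl(\tau\Gamma(\Gamma+\tau)^{-1}\bigr)_{aa}
=\min_{z\in\RR^q}\bigl\{(\mathbf e_a-z)^T\Gamma(\mathbf e_a-z)+\tau|z|^2\bigr\}.
\]
Put $r:=\rho^{1/(2d+4)}$, so that $qr^d\ge q^{19/20}$. By Chernoff's bound, with
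probability at least $1-C/q$, for every $a$ at least $cqr^d$ indices $j$ satisfy
$\dist(Y_a,Y_j)\le r$. Let $z$ be the average of the corresponding vectors
$\mathbf e_j$.

The kernel is symmetric and constant on the diagonal, so its differential
vanishes there. For these indices we thus have
$(\mathbf e_a-\mathbf e_j)^T\Gamma(\mathbf e_a-\mathbf e_j)=2-2K(Y_a,Y_j)\le Cr^2$.
By convexity, the minimum above is at most
\[
Cr^2+C\sqrt\rho\,r^{-d}\le C\rho^{1/(d+2)}=Cq^{-1/(10d+20)}.
\]
Together with \eqref{eq:variance}, this proves the first assertion.

\paragraph{Step 3: Gaussian weights.}
The Gaussian kernel is positive semidefinite and is bounded below on
$M\times M$ by a positive constant. For large $q$, on the event just considered,
the $\widehat K_{ab}$ are positive, and taking logarithms preserves the bound.

Put $r_{ab}:=|t\log\widehat K_{ab}|^{1/2}$, with $r_{ab}:=0$ if $\widehat K_{ab}\le0$.
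Then $\widehat\ell(a,b):=\max_j|r_{aj}-r_{bj}|$ is a pseudometric on
$\{1,\dots,q\}$, and
\[
\max_{a,b}\bigl|\widehat\ell(a,b)-\norm{Y_a-Y_b}\bigr|
\le2\max_{a,b}\bigl|r_{ab}-\norm{Y_a-Y_b}\bigr|.
\]
The right side tends to zero in probability when $q\to\infty$. Give each index
mass $1/q$, and identify indices at distance zero. The
Gromov--Hausdorff--Prokhorov distance from this space to the sample
$\{Y_1,\dots,Y_q\}$, with its empirical measure, then tends to zero in
probability. That sample converges in probability to $M$ in Hausdorff
distance, and its empirical measure converges to $\mu$ in Prokhorov distance.
The triangle inequality completes the proof.
\end{proof}

\end{document}
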